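# An Information Matrix for Structural Models with Parameter-Dependent Support

Claude

*Autonomous unpublished manuscript*

## Abstract

When parameters move the boundary of the support of the data, Bayes estimators are known to be efficient. The efficiency bound itself, however, has been available only as an expectation over a random polyhedron. We show that it is governed by an explicit information matrix, the solution of a fixed-point equation. For every covariate distribution and every number $k$ of parameters, the bound is at most five times the inverse of this matrix. It is at least the inverse on average over directions, and in no direction does it fall short by more than a factor of order $\log k$. That factor is attained. Bounds of the same form hold for every sample size and design in linear models with exponential or truncated normal errors. They imply that nuisance parameters can inflate the variance of an estimate $k$-fold even when all regressors are independent.

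## 1 Introduction

This paper asks how precisely one can estimate parameters that move the boundary of the support of the data. Such parameters appear in auction, job search and production frontier models. In a regular model the answer is the inverse of the Fisher information, which shows how precision depends on the covariates and what nuisance parameters cost. Models with parameter-dependent support have had no counterpart to this matrix.

Much of the literature, including Flinn and Heckman (1982), Smith (1994), Knight (2001) and Donald and Paarsch (2002), studies particular estimators. Hirano and Porter (2003) showed that Bayes estimators are locally asymptotically minmax, while maximum likelihood generally is not. Chernozhukov and Hong (2004) described the limit by a Poisson process and developed optimality and inference results for a wider class of models. These papers identify the efficient estimator. Its asymptotic covariance matrix $V$ can be simulated in any given model, but they do not determine its size.

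We determine it up to constants, and up to a logarithm in exceptional directions. Let $\mu$ be the distribution of the gradient $z\in\mathbb R^k$ of the boundary, weighted by the density of the outcome at the boundary. Define $\mathcal I$ by

$$\mathcal I=\int \frac{zz'}{\sqrt{z'\mathcal I^{-1}z}}\,\mu(dz).\tag{1}$$

Our main result is that, for an absolute constant $c_0>0$ and every such model,

$$\frac{c_0}{\log 2k}\,\mathcal I^{-1}\preceq V\preceq 5\,\mathcal I^{-1},\qquad \operatorname{tr}(\mathcal IV)\ge k .$$

Here $\preceq$ is the positive semidefinite order, so the result covers every linear combination of the parameters. The trace inequality is sharp, the logarithm cannot be removed, and 5 cannot be replaced by a number below 2. The covariates need not be discrete, balanced or independent.

The closest general bounds rest on Hellinger distances between two parameter values (Ibragimov and Hasminskii (1981)). Lin, Martin and Yang (2019) build a notion of information and a theory of design on them. Two-point bounds give the right rate in the sample size, but we will see that they can understate $V$ by a factor of order $k$. Yi and Neykov (2024) give finite-sample bounds on the Euclidean error in regression with uniform noise, for certain classes of random designs. Amari (1993) found that an entropic prediction error in noiseless classification depends asymptotically only on the number of parameters and the sample size. The identity behind our trace inequality is of that kind. Equation (1) comes from the geometry of subspaces of $L_1$ (Lewis (1978)) and is used to subsample matrices (Cohen and Peng (2015)). To our knowledge its connection with statistical efficiency is new.

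The proofs bound the posterior covariance above and below by inverses of random matrices. Invariance then lets us evaluate these matrices at the true parameter, where they are sums of independent terms.

Section 2 motivates (1) in a linear model with exponential errors. Section 3 describes the general model and its information matrix. Section 4 states the results and applies them, and Section 5 concludes. The main proofs are in the appendices.

## 2 Exponential Regression Model

We begin with the model

$$y_i=z_i'\theta+e_i,\qquad i=1,\dots,n.\tag{2}$$

The $z_i$ are fixed nonzero vectors spanning $\mathbb R^k$, and $Z$ is the matrix with rows $z_i'$. For now the $e_i$ are independent standard exponentials. Known unequal hazards can be absorbed by rescaling rows, so this is the generalized exponential shift model of Hirano and Porter (2003).

### 2.1 Estimation

Under a flat prior, the posterior density at $\vartheta$ is proportional to $\exp(\sum_i z_i'\vartheta)$ on the polyhedron $\{Z\vartheta\le y\}$. The posterior mean is unbiased, and its covariance matrix $V$ does not depend on $\theta$. For each vector $c$, the minmax mean squared error for estimating $c'\theta$ is $c'Vc$. This is the classical minmax property of Pitman's estimator (Girshick and Savage (1951), Kiefer (1957)).

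A few designs can be solved directly. If $n=k$, then $V=(Z'Z)^{-1}$. If each of $k$ rows is repeated $n/k$ times, only the smallest outcome for each row matters, and $V=(k/n)(Z'Z)^{-1}$. If $k=1$, $n=2$ and $z_1=-z_2=1$, the posterior is uniform on an interval and $V=1/2$. In general the shape of the polyhedron is random, and direct calculation is out of reach.

### 2.2 A Heuristic for the Information

Suppose the other observations determine $z_i'\theta$ to within $w_i$. Then the jump in the predictive density of $y_i$ is spread over a window of length $w_i$. A density that rises by one over such a window has Fisher information for location of order $1/w_i$. Adding these contributions, and requiring that they reproduce the assumed precision, gives

$$\mathcal I=\sum_i\frac{z_iz_i'}{w_i},\qquad w_i^2=z_i'\mathcal I^{-1}z_i .\tag{3}$$

This is (1) with $\mu=\sum_i\delta_{z_i}$, and the $w_i$ are known as $\ell_1$ Lewis weights. In the first two designs above, $V=\mathcal I^{-1}$ exactly. In the third, $\mathcal I=4$ and $V=2\,\mathcal I^{-1}$. The heuristic plays no part in the proofs.

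## 3 Information in Models with Parameter-Dependent Support

### 3.1 The Limit Experiment

Let $(y_i,x_i)$ be i.i.d., with conditional density

$$f(y\mid x,\theta,\gamma)\,\mathbf 1\{y\ge g(x,\theta)\},\qquad\theta\in\mathbb R^k .$$

At the true parameter, define the *design measure* on $\mathbb R^k\setminus\{0\}$ by

$$\mu(A)=E\big[f(g(x,\theta)\mid x,\theta,\gamma)\,\mathbf 1\{\nabla_\theta g(x,\theta)\in A\}\big].$$

The conditions of Hirano and Porter (2003) imply the following, which is all that we require of $\mu$.

**Assumption 1** *The measure $\mu$ is finite, $\int|z|\,d\mu<\infty$, and $\mu$ is not concentrated on a proper linear subspace.*

Let $\mathcal E(\mu)$ be the experiment of observing a Poisson process with intensity $\mathbf 1\{y\ge z'u\}\,\mu(dz)\,dy$, where $u\in\mathbb R^k$ is unknown. Write $(z_i,e_i)$ for its points when $u=0$, and put $m=\int z\,d\mu$. Define

$$L(u)=e^{m'u}\,\mathbf 1\{z_i'u\le e_i\text{ for all }i\},\qquad \bar u=\frac{\int uL(u)\,du}{\int L(u)\,du},\qquad V=E[\bar u\bar u'].$$

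By Theorem 2 of Hirano and Porter (2003), the likelihood ratio at $(\theta+u/n,\ \gamma+v/\sqrt n)$ converges in finite-dimensional law to $L(u)$ times an independent Gaussian likelihood ratio in $v$. By their Theorem 3, the posterior mean satisfies $n(\tilde\theta_n-\theta)\rightsquigarrow\bar u$ and is locally asymptotically minmax for positive definite quadratic losses. Thus $V$ is the efficiency bound for $\theta$.

If $\mu=\sum_j\lambda_j\delta_{z_j}$ has finite support, the lowest point above each atom is sufficient. In that case $\mathcal E(\mu)$ is model (2) with rows $\lambda_jz_j'$.

### 3.2 The Information Matrix

For positive definite $A$ and $B$, put

$$\Phi(A)=\int\frac{zz'}{\sqrt{z'A^{-1}z}}\,d\mu,\qquad d(A,B)=\min\{t:e^{-t}A\preceq B\preceq e^tA\}.$$

The next lemma and its proof follow Cohen and Peng (2015).

**Lemma 1** *Under Assumption 1, equation (1) has a unique positive definite solution $\mathcal I$. Iteration of $\Phi$ converges to it geometrically, and $d(\mathcal I,A)\le2\,d(\Phi(A),A)$ for every $A$.*

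Proof: The map $\Phi$ is increasing, and $\Phi(tA)=\sqrt t\,\Phi(A)$. It therefore contracts the complete metric $d$ by the factor $1/2$. □

Like Fisher information, $\mathcal I$ becomes $T\mathcal IT'$ when $z$ is replaced by $Tz$. Multiplying $\mu$ by $n$ multiplies $\mathcal I$ by $n^2$, in keeping with the rate of convergence. With $w(z)=(z'\mathcal I^{-1}z)^{1/2}$, multiplying (1) by $\mathcal I^{-1}$ and taking the trace gives $\int w\,d\mu=k$.

One case has a closed form. Let $\lambda$ be the mass of $\mu$, and let $\Sigma=\lambda^{-1}\int zz'\,d\mu$. Say that $\mu$ has *constant leverage* if $z'\Sigma^{-1}z=k$ almost everywhere. Substitution in (1) then gives

$$\mathcal I=\lambda^2\,\Sigma/k.\tag{4}$$

## 4 Risk of Bayes Estimators

Let $\rho_1\le\dots\le\rho_k$ be the eigenvalues of $\mathcal IV$. The following is our main result.

**Theorem 2** *There is an absolute constant $c_0>0$ such that, for every $k$ and every $\mu$ satisfying Assumption 1:*

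*(a) $V\preceq5\,\mathcal I^{-1}$.*

*(b) $V\succeq c_0(\log2k)^{-1}\,\mathcal I^{-1}$. Moreover $\rho_j\ge c_0(j/k)^2$ for each $j$.*

*(c) $\int\sqrt{z'Vz}\,d\mu\ge k$, and hence $\operatorname{tr}(\mathcal IV)\ge k$.*

For a structural model, $V$ is a limit as $n\to\infty$ with $k$ fixed. For exponential regression, Theorem 2 is a finite-sample statement, valid for every $n\ge k$. It extends to other error laws.

**Assumption 2** *The errors in (2) are i.i.d. with density $f=e^{-\psi}$ on $[0,\infty)$, where $\psi$ is convex and twice continuously differentiable. Units are chosen so that $f(0)=1$.*

**Theorem 3** *Suppose Assumption 2 holds. Let $V$ be the covariance matrix of the flat-prior posterior mean, and let $\mathcal I$ solve (3). There are positive constants $c_f,C_f$, depending only on $f$, such that for all $n$, $k$ and $Z$:*

*(a) $V\preceq C_f\,\mathcal I^{-1}$.*

*(b) If $\psi''$ is bounded, then $\rho_j\ge c_f\max\{(\log2k)^{-1},(j/k)^2\}$ for each $j$.*

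Both parts apply to the half-normal and truncated normal errors used in frontier analysis. The second bound in (b) confines any logarithmic discrepancy to a small fraction of directions. Such directions do exist.

**Proposition 4** *Consider exponential regression with the $2J$ observations $y_{j\pm}=\theta_1\pm\alpha_j+e_{j\pm}$, $j=1,\dots,J$, and parameter $(\theta_1,\alpha_1,\dots,\alpha_J)$. For an absolute constant $C$ and all $J\ge2$,*

$$V_{11}\le C\,(\mathcal I^{-1})_{11}/\log J .$$

**Remark:** The orders of magnitude do not depend on squared error loss. In $\mathcal E(\mu)$, the minmax $L_p$ and $L_q$ errors for $c'u$ agree up to a factor depending only on $p$ and $q$. To see this, take an estimator with maximal $L_p$ error $R$. Split the points at random into $N=2j-1$ groups and divide their heights by $N$. Each group is an independent draw from $\mathcal E(\mu)$ with parameter $u/N$. The median of the $N$ rescaled estimates errs by more than $NRs$ with probability at most $2^Ns^{-jp}$. It suffices to take $jp>q$.

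We turn to three applications. The first concerns nuisance parameters. In regular linear regression, controls that are independent of a randomized treatment cost nothing asymptotically. Here they are costly.

**Corollary 5** *Let $\mu$ be $\lambda$ times the law of $(t,x)$, where $t=\pm1$ with equal probability, independently of $x\in\mathbb R^{k-1}$. Suppose Assumption 1 holds. Then $V_{11}\le5k/\lambda^2$, whatever the law of $x$. Under constant leverage, $V_{11}\ge c_0k/(\lambda^2\log2k)$. If $x$ is uniform on $\{-1,1\}^{k-1}$, then $V_{11}\ge k/\lambda^2$.*

Proof: By uniqueness and symmetry in $t$, the matrix $\mathcal I$ is block diagonal. By the Cauchy–Schwarz inequality, $\mathcal I_{11}=\int w^{-1}d\mu\ge\lambda^2/k$, with equality under constant leverage. Apply Theorem 2(a) and (b). In the last case symmetry makes $V$ a multiple of the identity, and (c) applies. □

If the coefficients on $x$ were known, the bound would be $2/\lambda^2$. Two-point arguments do not detect the difference. The Hellinger affinity between $0$ and $u$ is $\exp(-\frac12\int|z'u|\,d\mu)\le\exp(-\lambda|u_1|/2)$, so they give a lower bound of order $1/\lambda^2$ at most.

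The second application concerns experimental design. Let $\mathcal Z\subset\mathbb R^k\setminus\{0\}$ be a compact spanning set, and let $\mu$ range over the probability measures on $\mathcal Z$ satisfying Assumption 1.

**Corollary 6** *Every design has $\max_{z\in\mathcal Z}z'Vz\ge k^2$. The classical D-optimal design, which maximizes $\det\Sigma$, has $\max_{z\in\mathcal Z}z'Vz\le5k^2$.*

Proof: The first claim follows from Theorem 2(c). By Kiefer and Wolfowitz (1960), the D-optimal design has $z'\Sigma^{-1}z\le k$ on $\mathcal Z$, with equality on its support. Apply (4) and Theorem 2(a). □

Since variances decrease as $n^{-2}$, the classical design needs at most $\sqrt5$ times the sample size of the best design under this criterion.

**Example: Procurement Auction.** In the auction example of Hirano and Porter (2003), $N$ bidders have independent exponential costs with mean $h(x,\theta)$. Each bids cost plus $h(x,\theta)/(N-1)$. For $h=\exp(x'\theta)$, equation (1) becomes

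$$\mathcal I=\frac1{N-1}\,E\left[\frac{xx'}{\sqrt{x'\mathcal I^{-1}x}}\right].$$

If the law of $x$ has constant leverage, then $\mathcal I^{-1}=k(N-1)^2(E[xx'])^{-1}$. Moreover, the log bid equals $x'\theta$ plus a known constant plus $\log(1+(N-1)e)$, with $e$ standard exponential. After rescaling, this error satisfies Assumption 2. Theorem 3(a) therefore bounds the exact risk for any number of bids and auction characteristics.

## 5 Conclusion

The solution of (1) does for models with parameter-dependent support much of what Fisher information does for regular models. It gives the size of the efficiency bound for every linear combination of parameters, uniformly over covariate distributions and dimensions.

The description is up to constants. No exact formula in terms of $\mathcal I$ is possible, because changing the sign of a regressor vector can change $V$ while leaving $\mathcal I$ fixed. We have not found the best constant in Theorem 2(a), which lies between 2 and 5. Finite-sample bounds for nonlinear boundaries, and for errors that are not log-concave, also remain open.

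## A Flat-Prior Posteriors in Shift Models

Consider (2) with independent errors having log-concave densities $f_i$. Let $\Pi$ be the posterior law of $u=\vartheta-\theta$. Its density is proportional to $\prod_if_i(e_i-z_i'u)$, and we write $\bar u$ for its mean.

Put $Z^+=(Z'Z)^{-1}Z'$ and $\hat e=e-ZZ^+e$. Given $\hat e$, the vector $Z^+e$ has density at $t$ proportional to $\prod_if_i(\hat e_i+z_i't)$. Comparing the two densities gives:

**(P)** If $u$ is drawn from $\Pi$, then $e$ and $e-Zu$ are independent and identically distributed given $\hat e$.

In particular, $e-Zu$ has the law of $e$. Also $\bar u=Z^+e-E[Z^+e\mid\hat e]$, so

$$V=E\operatorname{Cov}(Z^+e\mid\hat e)=E\operatorname{Cov}_\Pi(u).\tag{5}$$

We use the inequality of Brascamp and Lieb (1976). If a density is proportional to $e^{-U}$ on an open convex set, where $U$ is twice continuously differentiable and $\nabla^2U$ is positive definite, then its covariance matrix is at most the mean of $(\nabla^2U)^{-1}$.

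**Lemma 7** *Let $e_i^*=e_i+N_i$, where the $N_i$ are independent of each other and of $e$. Suppose $e_i^*$ has a smooth positive density $f_i^*$ on $\mathbb R$, with $\omega_i=-(\log f_i^*)''>0$. Then*

$$V\preceq E\Big[\Big(\sum_i\omega_i(e_i^*)\,z_iz_i'\Big)^{-1}\Big].$$

Proof: Let $V^*$ and $\hat e^*$ refer to the model with errors $e^*$. Conditioning on more reduces the expected covariance, so

$$V^*=E\operatorname{Cov}(Z^+e^*\mid\hat e^*)\succeq E\operatorname{Cov}(Z^+e^*\mid\hat e,N)=V.$$

The negative log posterior in that model has Hessian $\sum_i\omega_i(e_i^*-z_i'u)z_iz_i'$. Apply the Brascamp–Lieb inequality, and then (P). □

The next lemma goes in the opposite direction. Inequality (6) in its proof is the strong self-concordance of the logarithmic barrier (Laddha, Lee and Vempala (2020)).

**Lemma 8** *Suppose Assumption 2 holds with $\psi''\le\kappa$, and $Z'Z\preceq I$. Then*

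$$V\succeq\frac14\,E\Big[\Big((1+\kappa)I+\sum_i\frac{z_iz_i'}{e_i^2}\Big)^{-1}\Big].$$

Proof: Fix $e$ and a vector $c$. Put $s_i=e_i-z_i'u$ and $U=\sum_i\psi(s_i)$. On the polyhedron where all $s_i>0$, define

$$H=(1+\kappa)I+\sum_i\frac{z_iz_i'}{s_i^2},\qquad h=H^{-1}c,\qquad b_i=\frac{z_i'h}{s_i},\qquad P_{ij}=\frac{z_i'H^{-1}z_j}{s_is_j}.$$

Then $0\preceq P\preceq I$, and $\sum_ib_i^2+(1+\kappa)|h|^2=c'h\le|c|^2$. The Jacobian of $h$ is

$$Dh=-2H^{-1}\sum_ib_i\,z_iz_i'/s_i^2 .$$

Since $\sum_jP_{ij}^2\le1$ for each $i$,

$$\operatorname{tr}[(Dh)^2]=4\sum_{i,j}b_ib_jP_{ij}^2\le4\sum_ib_i^2.\tag{6}$$

Put $T=\operatorname{div}h-h'\nabla U$, $v=(Dh)h$ and $\phi=c'(u-\bar u)$. Differentiation gives

$$e^U\operatorname{div}\big(\phi\,h\,e^{-U}\big)=c'h+\phi T,$$

$$e^U\operatorname{div}\big((Th-v)\,e^{-U}\big)=T^2-\operatorname{tr}[(Dh)^2]-h'\nabla^2U\,h .$$

We claim that both right sides integrate to zero under $\Pi$. The quantities $h$, $v$ and $\operatorname{div}h=-2\sum_iP_{ii}b_i$ are bounded. The gradient $\nabla U$ grows at most linearly, and $e^{-U}$ decays exponentially on the polyhedron. Also

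$$z_i'h=s_ib_i,\qquad z_i'v=-2s_i\sum_jP_{ij}b_j^2,$$

so the flux of each field through the boundary of $\{\min_is_i\ge\epsilon\}$ is $O(\epsilon)$. The divergence theorem proves the claim.

Since $\nabla^2U\preceq\kappa I$, the second identity and (6) give $\int T^2d\Pi\le4\int c'h\,d\Pi$. The first identity and the Cauchy–Schwarz inequality then give

$$\operatorname{Var}_\Pi(c'u)\ge\frac14\int c'H^{-1}c\,d\Pi .$$

Take expectations, using (5) and (P). □

## B Proofs of Theorems

All statements are invariant under linear reparametrization. For a finite design we may therefore take $\mathcal I=I$. Then $w_i=|z_i|$, and the unit vectors $\xi_i=z_i/w_i$ satisfy

$$\sum_iw_i\,\xi_i\xi_i'=I.\tag{7}$$

It follows that $w_i\le1$, $\sum_iw_i=k$ and $Z'Z\preceq I$. We first bound the two random matrices that will arise from Lemmas 7 and 8.

**Lemma 9** *Let $\Gamma_i$ be independent gamma variables with shapes $a_i=2w_i$ and unit scale, and let $S=\sum_i\Gamma_i\xi_i\xi_i'$. Then $E[S^{-1}]\preceq\frac54I$.*

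Proof: Fix $\epsilon>0$, and put $G=(S+\epsilon I)^{-1}$ and $g_i=\xi_i'G\xi_i$. Let $\Lambda$ be the largest eigenvalue of $EG$, with unit eigenvector $c$.

For bounded $\phi$ with bounded derivative, integration by parts gives

$$a_i\,E\phi=E[\Gamma_i(\phi-\partial\phi/\partial\Gamma_i)].$$

Since $\partial G/\partial\Gamma_i=-G\xi_i\xi_i'G$, the choices $\phi=\xi_i'Gc$ and $\phi=g_i$ yield

$$a_iE[\xi_i'Gc]=E[\Gamma_i(1+g_i)\,\xi_i'Gc],\qquad E[\Gamma_i(\tfrac12+g_i)^2]=a_i(\tfrac14+Eg_i)\le a_i(\tfrac14+\Lambda).$$

Multiply the first identity by $c'\xi_i$ and sum, using (7):

$$2\Lambda=\tfrac12E[c'SGc]+E\sum_i\Gamma_i\,(c'\xi_i)(\tfrac12+g_i)\,\xi_i'Gc .$$

We have $c'SGc\le1$, $\sum_ia_i(c'\xi_i)^2=2$, and $\sum_i\Gamma_i(\xi_i'Gc)^2=c'GSGc\le c'Gc$. The Cauchy–Schwarz inequality therefore gives

$$2\Lambda\le\tfrac12+\sqrt{2(\tfrac14+\Lambda)\Lambda}.$$

If $\Lambda>1/4$, squaring gives $2\Lambda^2-\frac52\Lambda+\frac14\le0$. Hence $\Lambda\le5/4$. Let $\epsilon\downarrow0$. □

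Next let $\nu=\sum_iw_i\delta_{\xi_i}$. Take a Poisson process of points $(\xi,r)$, $r>0$, with intensity $t\,\nu(d\xi)\,dr$. Put

$$H_t=\sum_{(\xi,r)}\frac{\xi\xi'}{r^2},\qquad G_t=(I+H_t)^{-1}.$$

The sum is almost surely finite, and $H_t$ has the law of $t^2H_1$. Its mean is infinite, so Jensen's inequality gives no lower bound on $EG_t$. Step 1 below adapts an idea from the theory of sharp thresholds (Friedgut (1999), with Bourgain's appendix): the probability of an increasing event grows faster than linearly unless single points are likely to cause it.

**Lemma 10** *(i) For all $t>0$, $\operatorname{tr}(I-EG_t)\le\pi tk/2$.*

*(ii) There is an absolute constant $c_1>0$ such that $EG_\tau\succeq\frac12I$ for some $\tau$ with $c_1/\sqrt{\log2k}\le\tau\le1$.*

Proof: Write $G=G_t$ and $s_\xi=(\xi'G\xi)^{1/2}\le1$. For a unit vector $c$ we have $|\xi'Gc|\le s_\xi$. Adding the point $(\xi,r)$ multiplies $G\xi$ by $r^2/(r^2+s_\xi^2)$.

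The Mecke formula (Last and Penrose (2017), Theorem 4.1) expresses the expectation of a sum over points as an integral over one added point. Apply it to $I-G=H_tG$ and to $GH_tG$, and integrate over $r$:

$$E[c'(I-G)c]=\frac{\pi t}2\int(c'\xi)\,E\Big[\frac{\xi'Gc}{s_\xi}\Big]d\nu,\tag{8}$$

$$E[c'GH_tGc]=\frac{\pi t}4\int E\Big[\frac{(\xi'Gc)^2}{s_\xi}\Big]d\nu.\tag{9}$$

Summing (8) over an orthonormal basis gives $\frac{\pi t}2\int Es_\xi\,d\nu\le\pi tk/2$. This proves (i).

By the scaling of $H_t$, the operator norm $\|I-EG_t\|$ is continuous and nondecreasing in $t$, and it tends to zero with $t$. Let $\tau$ be the largest $t\le1$ at which it is at most $1/40$. If $\tau=1$ we are done. Otherwise the norm equals $1/40$ at $\tau$, and we must bound $\tau$ below.

*Step 1.* Fix a unit vector $c$. Put $F=\mathbf 1\{c'G_tc\le1/4\}$ and $p(t)=EF$. We show that

$$p(t)\le(t/\tau)^{3/2}+4t,\qquad 0<t\le\tau.\tag{10}$$

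Markov's inequality gives $p(t)\le1/30$ on this range. Let $\Delta(\xi,r)\in[0,1]$ be the expected increase in $F$ when $(\xi,r)$ is added, and let $J=\iint\Delta\,d\nu\,dr$.

Let $A$ be the compression of $G_t$ to the span of $c$ and $\xi$. The matrix $I-A$ is positive semidefinite, with expected trace at most $1/20$. Thus $A\succeq\frac12I$ with probability at least $9/10$. Adding the point replaces $A$ by $(A^{-1}+\xi\xi'/r^2)^{-1}$. On that event, the new value of $c'G_tc$ is at least

$$c'\Big(2I+\frac{\xi\xi'}{r^2}\Big)^{-1}c=\frac12-\frac{(c'\xi)^2}{4r^2+2}.$$

Hence $\Delta\le1/10$ outside the set $\{(c'\xi)^2\ge r^2+\frac12\}$. By (7), this set has $\nu\otimes dr$ measure at most 2. Consequently

$$\iint\Delta^2\,d\nu\,dr\le J/10+2.$$

Now apply the Fock space representation (Last and Penrose (2017), Theorem 18.6) to $F$ and to its add-one differences. It gives numbers $W_j\ge0$ with

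$$\operatorname{Var}F=\sum_{j\ge1}W_j,\qquad W_1=t\iint\Delta^2\,d\nu\,dr,\qquad\sum_{j\ge1}jW_j=tJ .$$

The last identity uses the fact that the differences of $F$ are zero or one. Therefore

$$2p(1-p)\le tJ+W_1\le\tfrac{11}{10}\,tJ+2t,$$

and so $tJ\ge\frac32p-2t$.

The function $p$ is nondecreasing, and $p'\ge J$ wherever it is differentiable. Indeed, let $B$ be any set of finite $\nu\otimes dr$ measure $|B|$. Superposing an independent process and using the monotonicity of $F$ gives

$$p(t+\epsilon)-p(t)\ge\epsilon\,e^{-\epsilon|B|}\iint_B\Delta\,d\nu\,dr .$$

Thus $(t^{-3/2}p)'\ge-2t^{-3/2}$ almost everywhere. The singular part of $dp$ is nonnegative, so integrating from $t$ to $\tau$ proves (10).

*Step 2.* From now on $G=G_\tau$. Under the coupling $H_t=t^2H_1$, we have $G_\tau\succeq4\delta^2G_{2\delta\tau}$ for $\delta\le1/2$. Applying (10) to the unit vector $\xi$ gives

$$\Pr(s_\xi\le\delta)\le(2\delta)^{3/2}+8\tau\delta.$$

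This is trivial for $\delta>1/2$. It follows that $\Pr(s_\xi\le1/k)\le11/k$, and that

$$E\big[s_\xi^{-1}\mathbf 1\{s_\xi>1/k\}\big]\le1+\int_{1/k}^1\frac{\Pr(s_\xi\le\delta)}{\delta^2}\,d\delta\le7+8\tau\log k .$$

*Step 3.* Choose a unit vector $c$ for which the left side of (8) equals $1/40$. Since $GH_\tau G=G-G^2\preceq I-G$, the quantity (9) is at most $1/40$.

Where $s_\xi\le1/k$, bound the integrand in (8) by one and use the fact that $\nu$ has mass $k$. Elsewhere use

$$|(c'\xi)(\xi'Gc)|\le(c'\xi)^2+(\xi'Gc)^2/4 .$$

Together with (7), (9) and Step 2, this gives

$$\frac1{40}\le\frac{\pi\tau}2\,(11+7+8\tau\log k)+\frac1{80}.$$

Hence $\tau\ge c_1/\sqrt{\log2k}$. □

**Proof of Theorem 3(b):** The hazard of $f$ is bounded on $[0,1]$, say by $K$. We can therefore couple the errors with independent standard exponentials $e_i^0$ so that $e_i\ge\min(e_i^0/K,1)$.

The variable $e_i^0/w_i$ has the law of the lowest point above $\xi_i$ in a Poisson process of rate $w_i$. Extending the coupling, we obtain

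$$\sum_i\frac{z_iz_i'}{e_i^2}\preceq I+K^2H_1 .$$

With $\kappa=\sup\psi''$, Lemma 8 gives

$$V\succeq\frac{t^2}{4(2+\kappa+K^2)}\,EG_t,\qquad0<t\le1.$$

Taking $t=\tau$ from Lemma 10(ii) proves the logarithmic bound. For $t=j/(4k)$, Lemma 10(i) shows that fewer than $j$ eigenvalues of $EG_t$ are below $1/2$. This proves the other bound. □

We use the following beta–gamma identity twice. If $U$ is uniform on $(0,1)$ and $\Gamma'$ is an independent gamma variable of shape $1+a$, then

$$U^{1/a}\,\Gamma'\ \text{ is gamma with shape }a.\tag{11}$$

**Proof of Theorem 3(a):** A log-concave density has increasing hazard, so $\Pr(e>x)\le e^{-x}$ for all real $x$. Also $M=\sup_xf(x)e^{x/2}$ is finite. For if $\lim_{x\to\infty}\psi'(x)$ were less than 1, then $f$ would integrate to more than one.

Consider one observation, with weight $w$. Add the noise $-a\log\Gamma$, where $\Gamma$ is gamma with shape $\beta$. We choose $a$ and $\beta$ below. Put

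$$r=\exp(-e^*/a)=\Gamma\exp(-e/a),\qquad S=\exp(e/a).$$

Given $e^*$, the error $e$ has density

$$q(x)\propto f(x)\exp\big(\beta x/a-re^{x/a}\big),\qquad x\ge0 .$$

Differentiating the log density of $e^*$ twice gives

$$a^2\omega=rE_qS-r^2\operatorname{Var}_qS .$$

Integration by parts, applied to $S-E_qS$, gives

$$E_qS/a=q(0)(E_qS-1)+\operatorname{Cov}_q(S,\psi'(e))+(r/a)\operatorname{Var}_qS .$$

The covariance is nonnegative, because both functions are nondecreasing. Moreover $a(E_qS-1)\ge E_qe\ge1/(2\sup q)$. Therefore

$$a^2\omega\ge\frac{r\,q(0)}{2\sup q}.\tag{12}$$

If $w\le1/8$, take $\beta=1$ and $a=4w$. Then $\sup q/q(0)\le M\max(1,1/r)$, so (12) gives $w^2\omega\ge\min(r,1)^2/(32M)$. Conditioning on $\Gamma$, and using $a\le1/2$,

$$\Pr\big(\min(r,1)^2\le\delta\big)\le\delta^{a/2}\,E[\min(\Gamma,1)^{-a}]\le\frac{\delta^{2w}}{1-a}\le(16\delta)^{2w}.$$

If $w>1/8$, take $\beta=4$ and $a=8$. Then $\sup q/q(0)\le M$, so $w^2\omega\ge r/(2^{13}M)$. For $\delta\le1$,

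$$\Pr(r\le\delta)\le\delta^2\,E[\exp(e/4)]\,E[\Gamma^{-2}]\le\delta^2\le\delta^{2w}.$$

In both cases $w^2\omega$ stochastically dominates $U^{1/(2w)}/(2^{13}M)$, with $U$ uniform. Lemma 7 gives

$$V\preceq2^{13}M\,E\Big[\Big(\sum_iU_i^{1/(2w_i)}\xi_i\xi_i'\Big)^{-1}\Big].$$

Write the variables of Lemma 9 as $\Gamma_i=U_i^{1/(2w_i)}\Gamma_i'$, using (11). Here $E\Gamma_i'=1+2w_i\le3$. Matrix inversion is convex, so averaging over the $\Gamma_i'$ shows that the last expectation is at most three times the one in Lemma 9. This proves (a). □

**Proof of Theorem 2:** We first treat finite designs, that is, model (2) with exponential errors. Part (b) is then a special case of Theorem 3(b).

*Part (a).* Put $a_i=2w_i$. Add to $e_i$ the noise $-a_i\log\Gamma_i'$, where $\Gamma_i'$ is gamma with shape $1+a_i$. By (11), $\Gamma_i=\exp(-e_i^*/a_i)$ is gamma with shape $a_i$. The density of $e_i^*$ at $x$ is thus proportional to $\exp(-x-e^{-x/a_i})$, and

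$$\omega_i(e_i^*)\,z_iz_i'=\tfrac14\,\Gamma_i\,\xi_i\xi_i' .$$

Lemmas 7 and 9 give $V\preceq5I$.

*Part (c).* As a function of $e$, the posterior mean $\bar u$ is locally Lipschitz on the open orthant. It satisfies $\bar u(e+Zt)=\bar u(e)+t$. Differentiating in $t$ and taking the trace gives

$$\sum_i\frac{\partial(z_i'\bar u)}{\partial e_i}=k\quad\text{almost everywhere}.$$

Decreasing $e_i$ only truncates the posterior law of $z_i'u$ from above. So each summand is nonnegative, and setting $e_i=0$ conditions $\Pi$ on $\{z_i'u\le0\}$. Integrate by parts in $e_i$ and use $E\bar u=0$:

$$k=-\sum_iE\big[E_\Pi(z_i'u\mid z_i'u\le0)\big].$$

Fix $i$. By (P), $z_i'u=B^*-B$, where $B=-z_i'Z^+e$ and $B^*$ is an independent copy given $\hat e$. Let $Q$ be their conditional distribution function, which is continuous. Given $\hat e$, Fubini's theorem yields

$$\int\Big(b-\frac1{Q(b)}\int_{-\infty}^bs\,dQ(s)\Big)dQ(b)=\int b\,\big(1+\log Q(b)\big)\,dQ(b).$$

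The left side is the conditional mean of $-E_\Pi(z_i'u\mid z_i'u\le0)$. The variable $1+\log Q(B)$ has mean zero and variance one, so the right side is at most $\operatorname{Var}(B\mid\hat e)^{1/2}$. By (5) and Jensen's inequality,

$$k\le\sum_i\sqrt{z_i'Vz_i}.$$

Finally, $\operatorname{tr}(\mathcal IV)=\sum_iz_i'Vz_i/w_i\ge k^2/\sum_iw_i=k$.

*General design measures.* The map $(z,e)\mapsto(z/|z|,e/|z|)$ replaces $\mu$ by the image of $|z|\,\mu(dz)$ on the unit sphere. It changes neither $L$, nor $\mathcal I$, nor the integral in (c). So suppose that $\mu$ lives on the sphere.

Let $\pi_N$ be finite-valued measurable maps of the sphere to itself, with $|\pi_N(z)-z|\le1/N$. Let $\mu_N$ be the image of $\mu$ under $\pi_N$. Use the points $(\pi_N(z_i),e_i)$ to define $L_N$, $\bar u_N$ and $V_N$. Then $m_N\to m$, and $\mathcal I_N\to\mathcal I$ by Lemma 1. It remains to show that $V_N\to V$.

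For each unit vector $v$, Assumption 1 implies that $m'v<0$ or $\mu\{z'v>0\}>0$. By compactness there are $\epsilon>0$ and finitely many sets $A_j$ of positive measure with the following property. For every unit $v$, either $m'v\le-2\epsilon$, or $z'v\ge2\epsilon$ throughout some $A_j$.

Let $T$ be the largest, over $j$, of the lowest heights of points above $A_j$. It has moments of all orders. For all large $N$, on each ray from the origin, one of two cases holds:

- $L_N$ vanishes beyond radius $T/\epsilon$.
- $L_N$ is an exponential with decay rate at least $\epsilon$, possibly truncated.

This gives an exponentially decaying envelope for the $L_N$. Also $L_N\to L$ outside a countable union of hyperplanes. By dominated convergence, $\bar u_N\to\bar u$ almost surely.

In polar coordinates, the same two cases show that the posterior fourth moment is at most $C(1+T^4)$, with $C$ independent of $N$. Thus $|\bar u_N|^2$ is uniformly integrable, and $V_N\to V$. All three parts pass to the limit. □

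**Proof of Proposition 4:** The design has constant leverage, so (4) gives

$$(\mathcal I^{-1})_{11}=\frac{J+1}{4J^2}\ge\frac1{4J}.$$

The sums $y_{j+}+y_{j-}$ equal $2\theta_1+R_j$, where the $R_j$ are independent gamma variables of shape 2. Their density vanishes linearly at the boundary, which is the case where Woodroofe (1972) found a logarithmic gain in precision.

Estimate $\theta_1$ by the flat-prior posterior mean based on these sums. Its risk is constant, and is therefore at least $V_{11}$. By the Brascamp–Lieb inequality and (P),

$$V_{11}\le\frac14\,E\Big[\Big(\sum_jR_j^{-2}\Big)^{-1}\Big]=\frac14\int_0^\infty\varphi(s)^J\,ds,\qquad\varphi(s)=E\exp(-s/R_1^2).$$

The function $\varphi$ is decreasing, and $\int_0^\infty\varphi\,ds=ER_1^2=6$. For $s<1$,

$$1-\varphi(s)\ge\frac s2\,E\big[R_1^{-2}\mathbf 1\{\sqrt s\le R_1\le1\}\big]\ge\frac{s\log(1/s)}{12}.$$

Splitting the integral at $J^{-1/2}$ gives

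$$\int_0^\infty\varphi^J\,ds\le\frac{24}{J\log J}+6\exp\Big(-\frac{(J-1)\log J}{24\sqrt J}\Big)=O\Big(\frac1{J\log J}\Big).\qquad\square$$
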